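# Forecasting the Error of the Iterative Hessian Sketch from a Single Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap can estimate the error of an iteration of the iterative Hessian sketch (IHS) that has already been carried out. We ask whether one sketch can also give calibrated bounds for iterations that have not been carried out, and how far ahead it can do so. The geometric extrapolation rule of Lopes, Wang and Mahoney is not calibrated: at long range, its coverage tends to a constant that does not depend on the nominal level. We propose to simulate the future of the algorithm inside one $m\times d$ sketch. This gives simultaneous bounds for the next $t$ iterations, in any norm, with asymptotically exact coverage when $d\ge3$ and $td^3=o(m)$. For fixed $d$, the horizon $t=o(m)$ is optimal among all methods. The proof compares IHS with a Gaussian Markov chain in such a way that one-step errors of order $m^{-1/2}$ accumulate only through their squares.

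## 1 Introduction

Each iteration of a randomized least-squares solver costs a pass over the data, so it is useful to know in advance how many iterations will be needed. Convergence theorems answer this question up to constants, and usually in one particular norm.

Lopes, Wang and Mahoney (2018), henceforth LWM, take a numerical approach. They prove that a bootstrap method correctly estimates the error of the *current* IHS iterate, in any norm. For *future* iterates, they suggest passing a geometric sequence through the first two estimates, and they support this heuristic with experiments. In this paper we determine when future errors can be forecast with the same kind of guarantee that is available for the current error.

### 1.1 Setup and Background

Let $A\in\mathbb R^{n\times d}$ have rank $d$, let $b\in\mathbb R^n$, and let $x_{\rm opt}$ minimize $\|Ax-b\|_2$. These objects are deterministic. Given i.i.d. sketching matrices $S_1,S_2,\ldots\in\mathbb R^{m\times n}$, IHS (Pilanci and Wainwright, 2016) computes
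$$\hat x_i=\hat x_{i-1}-(A^\top S_i^\top S_iA)^{-1}g_{i-1},\qquad g_i:=A^\top(A\hat x_i-b).$$
A step is skipped if its matrix is singular. We write $e_i:=\hat x_i-x_{\rm opt}$.

**The geometric rule.** LWM repeat step $i$ a total of $B$ times, each time resampling the rows of $S_iA$ with replacement. Their estimate $\hat\varepsilon_i$ is the empirical $(1-\alpha)$-quantile of the distances from the results to $\hat x_i$. Their forecast for iteration $t$ is
$$\hat\varepsilon_{{\rm extrap},t}:=\hat\varepsilon_1\,(\hat\varepsilon_2/\hat\varepsilon_1)^{t-1}.\tag{1}$$

### 1.2 Problem Formulation

Call the present iterate $\hat x_0$. The user holds its gradient $g_0$ and one *pilot sketch* $\tilde A=S_0A$, where $S_0$ has the same law as $S_1$. The iterate may depend on $S_0$, so the pilot can be a sketch that the solver has already used. The future sketches are independent of everything available at present.

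For a norm $\|\cdot\|_\circ$ on $\mathbb R^d$ and bounds $\tau\in[0,\infty]^t$, define the *coverage*
$$\Pi(\tau):=\mathbb P\big(\|e_i\|_\circ\le\tau_i\text{ for }i=1,\dots,t\ \big|\ \hat x_0\big).$$
The goal is to compute bounds $\hat\tau$ from $(\tilde A,g_0)$ so that $\Pi(\hat\tau)$ is close to $1-\alpha$. A bound for a single iteration is the case where only one $\hat\tau_i$ is finite.

### 1.3 Main Contributions

1. We give a forecasting method whose cost does not depend on $n$, together with a finite-sample bound on its coverage error (Theorem 1). The bound is uniform over norms and starting points, and does not involve the condition number of $A$. A version holds for the subsampled randomized Hadamard transform (SRHT), which is the sketch used in LWM's experiments.
2. We show that no method can remain calibrated for a number of iterations proportional to $m$ (Theorem 2).
3. We compute the limiting coverage of the rule (1) (Theorem 3). For large $d$, a nominal 95% bound has coverage near 83% at the third iteration and near 58% at the tenth.

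### 1.4 Related Work

Bootstrap error estimates have been extended to randomized Newton steps (Chen and Lopes, 2020) and to sketched ridge regression (Narahara et al., 2026). Wang et al. (2024) prove normal limits for one Hessian sketch step in fixed dimension, for several sketches including the SRHT. Zhang et al. (2023) develop inference, based on additional runs, for randomized algorithms whose error has a limit law. For fixed $t$ and $d$, the central limit theorem gives such a law for IHS, namely a product of Gaussian matrices, and we claim no novelty for that fact.

Lacotte and Pilanci (2019) and Lacotte et al. (2020) compute mean-squared prediction errors of IHS for particular sketches. To our knowledge, no earlier result gives calibrated bounds for a growing number of future iterations, or identifies how many can be forecast.

Our method uses Gaussian multipliers, as Lopes et al. (2019) do for matrix multiplication, and a linearized update, as in Narahara et al. (2026). The proof combines a coupling with a change of measure, in the spirit of Hairer et al. (2011) and Altschuler and Chewi (2024). The reduction of rotation-invariant matrix products to random walks goes back to Cohen and Newman (1984).

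**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Factor $A=UT$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns. The rows of $U$ are $u_1,\dots,u_n$, and $\ell:=\max_j|u_j|^2$ is the largest leverage score.

## 2 Method

The method takes weights $w_1,\dots,w_t\in(0,\infty]$, not all infinite, which fix the shape of the bounds. The weights may depend on the pilot or on a preliminary batch of simulations.

> **Algorithm 1 (Error forecast for IHS).**
>
> **Input:** $\tilde A$, $g_0$, the weights, and an integer $B$ with $k:=\lceil(1-\alpha)(B+1)\rceil\le B$.
>
> **For** $l=1,\dots,B$ **do**
> 1. Put $e_0^*:=(\tilde A^\top\tilde A)^{-1}g_0$.
> 2. For $i=1,\dots,t$, draw a new vector $\zeta\sim\mathcal N(0,I_m)$, let $\bar\zeta$ be the average of its entries, and put
> $$e_i^*:=(\tilde A^\top\tilde A)^{-1}\tilde A^\top{\rm diag}(\zeta_1-\bar\zeta,\dots,\zeta_m-\bar\zeta)\,\tilde A\,e_{i-1}^*.$$
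> 3. Put $R_l:=\max_{1\le i\le t}\|e_i^*\|_\circ/w_i$.
>
> **Return:** $\hat\tau_i:=R_{(k)}w_i$, where $R_{(k)}$ is the $k$th smallest of $R_1,\dots,R_B$.

We set $\hat\tau_i=\infty$ whenever $w_i=\infty$. If $\tilde A$ is rank deficient, the inverses are read as pseudoinverses.

**Heuristic interpretation of Algorithm 1.** With $H_i:=U^\top S_i^\top S_iU$, the errors satisfy
$$Te_i=(I-H_i^{-1})\,Te_{i-1}.\tag{2}$$
Each factor is roughly $m^{-1/2}$ times a Gaussian matrix. Its covariance is determined by the fourth moments of a sketched row, and Algorithm 1 replaces these moments by their values in the pilot.

The normal approximation and the estimated moments both have errors of order $m^{-1/2}$ per step. Adding these errors would justify the forecast only for $t=o(\sqrt m)$. The main work is to show that it remains valid for $t=o(m)$.

**Computational cost.** After one QR factorization of $\tilde A$, a simulated step costs $O(md)$ operations and one evaluation of the norm. The total is $O(md^2+Btmd)$ for any $\ell_p$ norm, and the $B$ paths can be generated in parallel.

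## 3 Main Results

We use either of two assumptions on the sketches.

**Assumption 1 (independent rows).** *The rows of $\sqrt m\,S_1U$ are i.i.d. copies of a vector $z$ with $\mathbb E[zz^\top]=I$. For some $K\ge1$ and all unit vectors $u,v$,*
$$\mathbb E\exp(\langle z,u\rangle^2/K^2)\le2\qquad\text{and}\qquad{\rm var}\big(\langle z,u\rangle\langle z,v\rangle\big)\ge K^{-2}.$$

Suppose that $\sqrt m\,S_1$ has i.i.d. sub-Gaussian entries with mean 0, variance 1 and fourth moment $\kappa>1$. This is LWM's model, with sub-Gaussian tails in place of eight moments. Then Assumption 1 holds for **every** $A$, with $K$ depending only on the entry law. Indeed, for a row $s$ of $\sqrt m\,S_1$ and a symmetric matrix $M$,
$${\rm var}(s^\top Ms)=2\|M\|_F^2+(\kappa-3)\textstyle\sum_jM_{jj}^2\ \ge\ \min\{2,\kappa-1\}\|M\|_F^2,\tag{3}$$
and $M=\frac12U(uv^\top+vu^\top)U^\top$ has $\|M\|_F^2\ge\frac12$.

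**Assumption 2 (SRHT).** *The rows of $\sqrt m\,S_1$ are sampled uniformly with replacement from the rows of $WD$. Here $W$ is an $n\times n$ Hadamard matrix with entries $\pm1$, and $D$ is a diagonal matrix of independent random signs, drawn anew for each sketch.*

Define
$$\delta:=(td^3/m)^{1/5}\ \text{ under Assumption 1},\qquad\delta:=(t/m+t\ell)^{1/5}\ \text{ under Assumption 2}.$$
The constants $C,c>0$ may change from line to line. They depend only on $K$ under Assumption 1, and only on $d$ under Assumption 2. Let $\Pi^*(\tau)$ be the probability, given $(\tilde A,g_0)$, that a simulated path satisfies $\|e_i^*\|_\circ\le\tau_i$ for $i=1,\dots,t$.

**Theorem 1.** *Let $d\ge3$, and suppose that Assumption 1 or 2 holds. There is a function $\mathcal D$ of the pilot, with $\mathbb E\mathcal D\le C\delta$, such that*
$$|\Pi(\tau)-\Pi^*(\tau)|\le\mathcal D\tag{4}$$
*simultaneously for all $b$, all $\hat x_0$, all norms $\|\cdot\|_\circ$, and all $\tau\in[0,\infty]^t$. If $\hat x_0\ne x_{\rm opt}$, the output of Algorithm 1 satisfies*
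$$\Big|\mathbb E\,\Pi(\hat\tau)-\frac k{B+1}\Big|\le C\delta\qquad\text{and}\qquad\mathbb E\big|\Pi(\hat\tau)-(1-\alpha)\big|\le C(\delta+B^{-1/2}).\tag{5}$$

**Remarks.** The first bound in (5) does not require $B$ to be large. For example, $B=19$ paths suffice for an overall coverage of $0.95\pm C\delta$. Because (4) is uniform in $\tau$, the user may also choose the number of iterations from the forecast, such as the first $i\le t$ at which the forecast probability of meeting a tolerance reaches $1-\alpha$. We do not claim that the exponent $1/5$ or the power of $d$ is optimal.

Some lower bound on $d$ is necessary. Let $d=1$, let $A$ be a coordinate vector, and let the entries of $\sqrt m\,S_1$ be $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. For even $m$, the event $H_i=1$ has probability of order $m^{-1/2}$. Hence IHS terminates exactly after about $\sqrt m$ steps, whereas the simulated paths do not. In this example, the naive horizon $\sqrt m$ cannot be exceeded.

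The next result shows that the horizon in Theorem 1 is optimal in fixed dimension.

**Theorem 2.** *Fix $d\ge3$, $\beta\in(0,\frac12)$, and an i.i.d. entry law as in (3) with $\kappa\ne3$. For every sufficiently small $\gamma>0$, there is $p>0$ such that the following holds for all large $m$ and $t=\lceil\gamma m\rceil$.*

*Let $\hat\tau_t$ be any bound computed from $(\tilde A,\hat x_0,g_0,n)$, possibly with extra randomness. Then there are a starting point and an input with $A^\top A=I$ for which, with probability at least $p$, the coverage of the bound $|e_t|\le\hat\tau_t$ is either at most $\beta$ or at least $1-\beta$.*

Finally, we turn to the rule (1). Let $\rho_1,\rho_2,\ldots$ be i.i.d. copies of $(\chi^2_{d-1}+2\chi_1^2)^{1/2}$, where the two chi-squared variables are independent. Let $q$ be their $(1-\alpha)$-quantile, and let $\Phi$ be the standard normal distribution function.

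**Theorem 3.** *Fix $d\ge3$, and let $\|x\|_\circ=|Ax|$. Suppose that the sketches are Gaussian or satisfy Assumption 2. Consider any sequence of problems with deterministic $\hat x_0\neq x_{\rm opt}$ along which $\delta\to0$ and $B\to\infty$.*

*(a) If $t\ge2$ is fixed, then*
$$\mathbb P(\|e_t\|_\circ\le\hat\varepsilon_{{\rm extrap},t})\to p_{t,d}:=\mathbb P(\rho_2\cdots\rho_t\le q\rho_1^{t-2}),\qquad\text{and}\qquad\lim_{d\to\infty}p_{t,d}=\Phi\Big(\frac{\Phi^{-1}(1-\alpha)}{\sqrt{t^2-3t+3}}\Big).$$

*(b) If $t\to\infty$, then $\mathbb P(\|e_t\|_\circ\le\hat\varepsilon_{{\rm extrap},t})\to\mathbb P(\log\rho_1>\mathbb E\log\rho_1)$, whatever the value of $\alpha$.*

**Remark.** The ratio $\hat\varepsilon_2/\hat\varepsilon_1$ estimates the contraction that happened to occur in the first step, and (1) assumes that it recurs. This does not conflict with LWM's experiments. In the limit above, the logarithm of the forecast is off by an amount of order $t/\sqrt d$. That is small compared with the total decay, but it exceeds the spread $\sqrt{t/d}$ that a confidence bound has to resolve.

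## 4 Conclusion

In fixed dimension $d\ge3$, one sketch with $m$ rows and one gradient suffice to calibrate error bounds for the next $o(m)$ iterations of IHS, and in general for no more. The best dependence on $d$ remains open. In particular, our results do not cover sketch sizes proportional to $d$.

## Outline of Appendices

Appendix A proves Theorem 1. The main ingredients are combined in A.1, and the supporting arguments follow in A.2. Appendices B and C prove Theorems 2 and 3.

## A Proof of Theorem 1

### A.1 High-level proof

We may assume that $\delta$ is below a small constant, and that $e_0\ne0$, since otherwise the claims are trivial. Put
$$v_0:=Te_0/|Te_0|,\qquad X_i:=m^{i/2}Te_i/|Te_0|,\qquad X_i^*:=m^{i/2}Te^*_i/|Te_0|.$$
After rescaling $\tau$, the event defining $\Pi(\tau)$ takes the form $\{N(X_i)\le\tau_i,\ i\le t\}$, where $N$ is a norm with $\max_{|y|=1}N(y)=1$. The same holds for $\Pi^*$ and $X^*$.

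Under Assumption 1, let $z$ be as stated there. Under Assumption 2, let $z\sim\mathcal N(0,I_d)$. Define
$$\Sigma(v):={\rm cov}(\langle z,v\rangle z)=\mathbb E[\langle z,v\rangle^2zz^\top]-vv^\top.$$
For each unit $u$, the map $v\mapsto u^\top\Sigma(v)u$ is a quadratic form that is bounded above and below on the unit sphere. Hence, for unit vectors $v,v'$,
$$cI\preceq\Sigma(v)\preceq CI,\qquad\|\Sigma(v)-\Sigma(v')\|\le C|v-v'|.\tag{6}$$

The *Gaussian chain* starts at $Y_0=v_0$, and given the past, $Y_i\sim\mathcal N(0,\Sigma(Y_{i-1}))$. Put $\Pi^G(\tau):=\mathbb P(N(Y_i)\le\tau_i,\ i\le t)$. We compare both $\Pi$ and $\Pi^*$ with $\Pi^G$.

**Proposition 4.** *For all $v_0$, $N$ and $\tau$, we have $|\Pi(\tau)-\Pi^G(\tau)|\le\mathcal D_1:=C\delta$.*

**Proposition 5.** *There is a function $\mathcal D_2$ of the pilot, with $\mathbb E\mathcal D_2\le C\delta$, such that $|\Pi^*(\tau)-\Pi^G(\tau)|\le\mathcal D_2$ for all $v_0$, $N$ and $\tau$.*

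These give (4) with $\mathcal D=\mathcal D_1+\mathcal D_2$.

To prove (5), condition on the pilot, $\hat x_0$ and the weights. Let $F$, $F^*$ and $F^G$ be the distribution functions of the statistic in step 3 for the true, simulated and Gaussian paths, on the original scale. The function $F^G$ is continuous, because each $Y_i$ has a density.

We can write $R_l=(F^*)^{-1}(\upsilon_l)$ with i.i.d. uniform variables $\upsilon_l$. Then $F^*(R_{(k)}-)\le\upsilon_{(k)}\le F^*(R_{(k)})$, and continuity gives $|F^G(R_{(k)})-\upsilon_{(k)}|\le\mathcal D_2$. Since $\Pi(\hat\tau)=F(R_{(k)})$, it follows that
$$|\Pi(\hat\tau)-\upsilon_{(k)}|\le\mathcal D.$$
The variable $\upsilon_{(k)}$ has mean $k/(B+1)$ and variance at most $1/B$, which proves (5). $\square$

### A.2 Lemmas and proofs of the propositions

The first lemma shows that predictable changes of covariance accumulate through their squares.

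**Lemma 6.** *Let $Z_0=v_0$, and let $Z_1,\dots,Z_t$ be adapted to a filtration $(\mathcal F_i)$. Suppose that $Z_i\sim\mathcal N(0,\Omega_i)$ given $\mathcal F_{i-1}$, where $\Omega_i\succeq c|Z_{i-1}|^2I$. Then the total variation distance between the laws of $(Z_i)_{i\le t}$ and $(Y_i)_{i\le t}$ satisfies*
$$d_{\rm TV}^2\le Cd\sum_{i=1}^t\mathbb E\,\frac{\|\Omega_i-\Sigma(Z_{i-1})\|^2}{|Z_{i-1}|^4}.$$
*In particular, for $a\in[\frac12,2]$,*
$$|\Pi^G(a\tau)-\Pi^G(\tau)|\le C\sqrt d\,|a-1|.\tag{7}$$

*Proof.* The eigenvalues $\lambda_j$ of $\Sigma(Z_{i-1})^{-1}\Omega_i$ are bounded below by a constant. The relative entropy of $\mathcal N(0,\Omega_i)$ with respect to $\mathcal N(0,\Sigma(Z_{i-1}))$ is therefore
$$\tfrac12\textstyle\sum_j(\lambda_j-1-\log\lambda_j)\le C\sum_j(\lambda_j-1)^2\le Cd\,\|\Omega_i-\Sigma(Z_{i-1})\|^2/|Z_{i-1}|^4.$$
The law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ is a mixture of the laws $\mathcal N(0,\Omega_i)$. Convexity of relative entropy, the chain rule and Pinsker's inequality give the first claim. For (7), take $Z_i=Y_i/a$ for $i\ge1$, so that only the term $i=1$ is nonzero. $\square$

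The second lemma is needed only for the SRHT. Let $P_D$ be the uniform law on the rows of $WDU$, and put
$$\vartheta:=\max_f\Big|\int f\,dP_D-\mathbb Ef(z)\Big|,$$
where $f$ ranges over monomials of even degree at most 20.

**Lemma 7.** *Under Assumption 2, $\mathbb E\vartheta^2\le C\ell$.*

*Proof.* The rows are $r_i=\sum_jW_{ij}D_{jj}u_j$. Each has covariance $I$, and the cross-covariance of $r_i$ and $r_{i'}$ is $\Gamma_{ii'}=\sum_jW_{ij}W_{i'j}u_ju_j^\top$. Odd joint cumulants of $(r_i,r_{i'})$ vanish, and those of orders 4 to 40 are $O(\sum_j|u_j|^4)=O(\ell)$.

Expand $\mathbb Ef(r_i)f(r_{i'})$ in cumulants. Pairings that do not link the two vectors contribute $(\mathbb Ef(z))^2$. Since $f$ has even degree, every other pairing has at least two links. Thus
$$\mathbb Ef(r_i)f(r_{i'})=(\mathbb Ef(z))^2+O(\ell+\|\Gamma_{ii'}\|_F^2),\qquad\mathbb Ef(r_i)=\mathbb Ef(z)+O(\ell).$$
Orthogonality of the columns of $W$ gives $n^{-2}\sum_{i,i'}\|\Gamma_{ii'}\|_F^2=\sum_j|u_j|^4\le d\ell$. Averaging over $i,i'$ and summing over $f$ completes the proof. $\square$

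Next we approximate a single step. We use the following central limit theorem (Bonis, 2020, Theorem 1, with $p=8$). If $\eta_1,\dots,\eta_m$ are i.i.d. in $\mathbb R^d$ with mean zero and covariance $I$, then $m^{-1/2}\sum_j\eta_j$ can be coupled with a standard Gaussian vector at $L^8$ distance at most
$$\frac C{\sqrt m}\Big(d^{1/4}\big\|\mathbb E[|\eta_1|^2\eta_1\eta_1^\top]\big\|_F^{1/2}+(\mathbb E|\eta_1|^{10})^{1/8}\Big),\tag{8}$$
where $C$ is an absolute constant.

**Lemma 8.** *For each unit vector $\theta$, the vector $\xi:=\sqrt m(I-H_1^{-1})\theta$ can be coupled with $G\sim\mathcal N(0,\Sigma(\theta))$ so that*
$$\mathbb E\min\{1,\Delta^2\}\le\omega^2:=\frac{C\delta^5}{td},\qquad\text{where}\quad\Delta:=\frac{|\xi-G|}{\min\{1,|G|\}}.$$
*(If $H_1$ is singular, $\xi:=\sqrt m\,\theta$.)*

*Proof.* Suppose first that Assumption 1 holds. The vector $V:=\sqrt m(H_1-I)\theta$ is a normalized sum of i.i.d. copies of $\Sigma(\theta)^{1/2}\eta$, where $\eta:=\Sigma(\theta)^{-1/2}(\langle z,\theta\rangle z-\theta)$. Every unit linear form in $\eta$ has $L^{10}$ norm at most $C$. Hence $\mathbb E|\eta|^{10}\le Cd^5$ and $\|\mathbb E[|\eta|^2\eta\eta^\top]\|\le Cd$. By (8), there is a coupling with $\|V-G\|_{L^8}\le Cd/\sqrt m$.

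We also have $\mathbb E\|H_1-I\|^4\le C(d/m)^2$ (Vershynin, 2018, Theorem 4.6.1, after multiplying the rows by random signs). So the event $\|H_1-I\|\le\frac12$ fails with probability at most $Cd/m$. On this event $\xi=H_1^{-1}V$, and
$$\Delta\le\frac{2|V-G|}{\min\{1,|G|\}}+2\|H_1-I\|\max\{1,|G|\}.$$
Since $d\ge3>8/3$, the variable $1/\min\{1,|G|\}$ has $L^{8/3}$ norm at most $C$. By Hölder's inequality, both terms on the right have $L^2$ norm at most $Cd/\sqrt m$. This gives $\mathbb E\min\{1,\Delta^2\}\le Cd^2/m$, as required.

Under Assumption 2, condition on $D$. The rows are then i.i.d. from $P_D$, whose second moment matrix is $I$. If $\vartheta\le c$, then $P_D$ has bounded moments up to order 20, and its analogue $\Sigma_D(\theta)$ of $\Sigma(\theta)$ satisfies $\|\Sigma_D(\theta)-\Sigma(\theta)\|\le C\vartheta$. An entrywise calculation gives $\mathbb E[\|H_1-I\|^4\mid D]\le C/m^2$.

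The preceding argument thus couples $\xi$ with $G_D\sim\mathcal N(0,\Sigma_D(\theta))$. Put $G:=\Sigma(\theta)^{1/2}\Sigma_D(\theta)^{-1/2}G_D$, so that $|G-G_D|\le C\vartheta|G_D|$. Then
$$\mathbb E[\min\{1,\Delta^2\}\mid D]\le C(1/m+\vartheta^2).$$
If $\vartheta>c$, this bound holds for any coupling. Now average over $D$ and use Lemma 7. $\square$

**Proof of Proposition 4.** We construct a conditionally Gaussian process $Z$ that is close to $Y$ in law, and close to $X$ path by path.

*Step 1: construction.* Put $\theta_0=v_0$. Given the past $\mathcal F_{i-1}$, draw $(\xi_i,G_i)$ from the coupling of Lemma 8 at $\theta_{i-1}$, and let $\Delta_i$ be the corresponding value of $\Delta$. The couplings can be chosen measurably in $\theta$ (Villani, 2009, Corollary 5.22). Put $\theta_i:=\xi_i/|\xi_i|$, or $\theta_i:=v_0$ if $\xi_i=0$. By (2), the recursion $X_i=|X_{i-1}|\xi_i$ produces a process with the correct law.

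Define
$$L_i:=1\{\Delta_i\le\tfrac12\}\log\frac{|\xi_i|}{|G_i|},\qquad\mu_i:=\mathbb E[L_i\mid\mathcal F_{i-1}],\qquad Z_i:=e^{\mu_i}|Z_{i-1}|\,G_i,$$
with $Z_0=v_0$. We have $|L_i|\le2\min\{1,\Delta_i\}$, and so $|\mu_i|\le2\omega$. In particular, $e^{\mu_i}\in[\frac12,2]$. The purpose of the factor $e^{\mu_i}$ is to remove the drift from $\log(|X_i|/|Z_i|)$.

*Step 2: comparison of $Z$ with $Y$.* Given $\mathcal F_{i-1}$, the vector $Z_i$ is centered Gaussian with covariance $\Omega_i=e^{2\mu_i}|Z_{i-1}|^2\Sigma(\theta_{i-1})$. The direction of $Z_i$ is $G_i/|G_i|$, which lies within $2\min\{1,\Delta_i\}$ of $\theta_i$. By (6),
$$\mathbb E\,\frac{\|\Omega_i-\Sigma(Z_{i-1})\|^2}{|Z_{i-1}|^4}\le C\omega^2.$$
Lemma 6 shows that the laws of $Z$ and $Y$ are within $C\sqrt{td}\,\omega\le C\delta$ in total variation.

*Step 3: comparison of $Z$ with $X$.* Put $\epsilon:=\delta^2/\sqrt d$, so that $\omega\le\epsilon$. Let $\mathcal E$ be the event that
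$$\max_{i\le t}\Delta_i\le\epsilon\qquad\text{and}\qquad\max_{i\le t}\Big|\sum_{j\le i}(L_j-\mu_j)\Big|\le\epsilon.$$
The partial sums form a martingale whose increments have variance at most $4\omega^2$. A union bound and Doob's inequality give $\mathbb P(\mathcal E^c)\le5t\omega^2/\epsilon^2\le C\delta$.

On $\mathcal E$, the $i$th partial sum equals $\log(|X_i|/|Z_i|)$. Therefore $a_i:=e^{-\mu_i}|X_{i-1}|/|Z_{i-1}|$ satisfies $|\log a_i|\le3\epsilon$. Since $X_i/a_i=Z_i+e^{\mu_i}|Z_{i-1}|(\xi_i-G_i)$, we obtain
$$|N(X_i)/a_i-N(Z_i)|\le2\epsilon|Z_{i-1}|\qquad\text{on }\mathcal E,\text{ for all }i\le t.\tag{9}$$

*Step 4: arbitrary norms.* The right side of (9) need not be small relative to $N(Z_i)$, so we compare it with $\tau_i$ instead. Let $\nu$ be the first $i\le t$ with $\tau_i<\delta|Z_{i-1}|$, and put $\nu=\infty$ if there is none. Note that $\{\nu=i\}\in\mathcal F_{i-1}$.

Let $u$ be a unit vector with $N(u)=1$. Since $N\le|\cdot|$, the supporting functional of $N$ at $u$ is $u$ itself, and so $N(y)\ge|\langle u,y\rangle|$ for all $y$. By (6), the conditional density of $\langle u,G_i\rangle$ is bounded. Hence the event $\mathcal E':=\{\nu\le t,\ N(G_\nu)\le8\delta\}$ satisfies
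$$\mathbb P(\mathcal E')\le\sum_{i\le t}C\delta\,\mathbb P(\nu=i)\le C\delta.$$

Now work on $\mathcal E\setminus\mathcal E'$. If $\nu\le t$, then $N(Z_\nu)\ge4\delta|Z_{\nu-1}|$, and (9) gives $N(X_\nu)\ge\delta|Z_{\nu-1}|$. Both paths then violate the bound $\tau_\nu$. If $\nu=\infty$, the right side of (9) is at most $2\delta\tau_i/\sqrt d$ for every $i$. In either case, with $h:=C\delta/\sqrt d$,
$$N(Z_i)\le(1-h)\tau_i\ \ \forall i\quad\Longrightarrow\quad N(X_i)\le\tau_i\ \ \forall i\quad\Longrightarrow\quad N(Z_i)\le(1+h)\tau_i\ \ \forall i.$$
Together with Step 2, this gives
$$\Pi^G((1-h)\tau)-C\delta\le\Pi(\tau)\le\Pi^G((1+h)\tau)+C\delta,$$
and (7) completes the proof. $\square$

**Proof of Proposition 5.** Let $z_1,\dots,z_m$ be the rows of $\sqrt m\,S_0U$. Then $X_0^*=H_0^{-1}v_0$, and
$$X_i^*=H_0^{-1}\frac1{\sqrt m}\sum_j\zeta_j(z_jz_j^\top-H_0)X_{i-1}^*.$$
Given the pilot and the past, $X_i^*$ is therefore centered Gaussian with covariance $\Sigma^*(X^*_{i-1})$, where
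$$\Sigma^*(v):=H_0^{-1}\Big(\frac1m\sum_j\langle z_j,v\rangle^2z_jz_j^\top\Big)H_0^{-1}-vv^\top.$$
Define
$$\psi:=\|H_0-I\|+\sup_{|u|=|v|=1}\Big|\frac1m\sum_j\langle z_j,u\rangle^2\langle z_j,v\rangle^2-\mathbb E\langle z,u\rangle^2\langle z,v\rangle^2\Big|.$$
If $\psi\le c$, then both $\Sigma^*(v)$ and $\Sigma^*(H_0^{-1}v)$ are within $C\psi|v|^2$ of $\Sigma(v)$, for every $v$. Lemma 6, applied to $(v_0,X_1^*,\dots,X_t^*)$, gives the required inequality with $\mathcal D_2:=C\sqrt{td}\,\psi$. The inequality is trivial if $\psi>c$.

It remains to bound $\mathbb E\psi$. Under Assumption 1, the variable $\langle z,u\rangle^2\langle z,v\rangle^2$ has tails bounded by $Ce^{-c\sqrt x}$. An average of $m$ independent copies of such a variable is within $C(\sqrt{x/m}+x^2/m)$ of its mean with probability at least $1-2e^{-x}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

The supremum in $\psi$ is at most four times the maximum over pairs from a $\frac14$-net of the sphere, which has at most $9^d$ points. Since $d^3\le m$, a union bound and integration give
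$$\mathbb E\psi\le C(\sqrt{d/m}+d^2/m)\le C\sqrt{d/m}.$$

Under Assumption 2, each empirical moment of degree 2 or 4 has mean-square distance at most $C/m$ from the corresponding moment of $P_D$. Lemma 7 then gives $\mathbb E\psi\le C(1/m+\ell)^{1/2}$. In both cases, $\mathbb E\mathcal D_2\le C\delta^{5/2}$. $\square$

## B Proof of Theorem 2

We construct two families of inputs whose pilots are hard to distinguish, but whose convergence rates differ. In this appendix, constants may depend on $d$ and on the entry law.

**The inputs.** Let the rows $v_j$ of a matrix $V$ be the $d$ coordinate vectors multiplied by $2^{(d+1)/4}\lambda$, together with the $2^d$ vectors $\lambda(\pm1,\dots,\pm1)$. Choose $\lambda$ so that $V^\top V=I$, and put $a_0:=2^d\lambda^4$. Expanding the fourth powers gives $\sum_j\langle v_j,x\rangle^4=3a_0|x|^4$, and in particular $a_0\le\frac13$. Differentiating twice,
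$$\textstyle\sum_j\langle v_j,x\rangle^2v_jv_j^\top=a_0(|x|^2I+2xx^\top).$$

For $s\in[\frac12,\frac34]$, let $\mathcal A_s$ be the family of $n\times d$ matrices
$$A=\begin{pmatrix}\sqrt s\,V\\ \sqrt{1-s}\,O\end{pmatrix},$$
where $O$ has orthonormal columns and rows of squared length at most $1/m$. Then $A^\top A=I$. Take $b=0$, and let $\hat x_0$ be a fixed unit vector, so that $g_0=\hat x_0$ for all of these inputs.

**The futures are different.** By (3) and polarization, $\Sigma(x)$ is within $C|x|^2/m$ of
$$\Sigma_a(x):=(1+a)|x|^2I+(1+2a)xx^\top,\qquad a:=(\kappa-3)s^2a_0\ge-\tfrac38.$$
By Proposition 4 and Lemma 6, the distribution function of $|X_t|$ is uniformly within $C\gamma^{1/5}+o(1)$ of that of $|Y_t|$, where $Y$ is now the Gaussian chain for $\Sigma_a$. Take $\gamma$ so small that this error is below $\beta/2$ for large $m$.

By rotation invariance, $\log|Y_t|$ is a sum of $t$ i.i.d. copies of
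$$\tfrac12\log\big((1+a)\chi^2_{d-1}+(2+3a)\chi_1^2\big).$$
This variable has bounded variance, and the derivative of its mean with respect to $a$ is at least $c$.

Take $s_0=\frac12$ and $s_1=\frac12+h/\sqrt m$. Since $\kappa\ne3$, the two means of $\log|Y_t|$ differ by at least $cth/\sqrt m\ge ch\sqrt{\gamma t}$, while the standard deviations are at most $C\sqrt t$. Fix a sufficiently large $h=h(\beta,\gamma)$. Chebyshev's inequality then gives a threshold $\tau_0$ such that
$$\mathbb P(|e_t|\le\tau_0)\le\beta\ \text{ on one family},\qquad\mathbb P(|e_t|\le\tau_0)\ge1-\beta\ \text{ on the other}.\tag{10}$$

**The pilots are similar.** Let $O$ be uniformly distributed over $n'\times d$ matrices with orthonormal columns, and let $n'\to\infty$ with $m$ fixed. The constraint on the rows of $O$ holds with probability tending to 1, so conditioning on it has a vanishing effect.

Let $S'$ be the block of $\sqrt m\,S_0$ that multiplies $O$, and let $O_m$ consist of the first $m$ rows of $O$. Given $S'$, the matrix $S'O$ has the law of $(S'S'^\top/n')^{1/2}\sqrt{n'}\,O_m$. The first factor tends to $I_m$ by the law of large numbers. The matrix $\sqrt{n'}\,O_m$ tends in total variation to a standard Gaussian matrix (Diaconis et al., 1992). Hence $\sqrt m\,\tilde A$ tends in total variation to a matrix with i.i.d. rows
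$$\sqrt s\,V^\top\varsigma+\sqrt{1-s}\,G,$$
where $\varsigma$ has i.i.d. coordinates from the entry law and $G\sim\mathcal N(0,I_d)$ is independent of it.

Conditioning on $\varsigma$ and using convexity, the relative entropy between the two limit laws is at most $Cm(s_1-s_0)^2=Ch^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-Ch^2}$.

Apply this to the test that compares $\hat\tau_t$ with $\tau_0$, and take $n'$ large. With probability at least $p:=\frac15e^{-Ch^2}$, either $\hat\tau_t\le\tau_0$ under the first family in (10), or $\hat\tau_t>\tau_0$ under the second. This holds on average over $O$, and hence for some fixed $O$. The coverage is at most $\beta$ in the first case and at least $1-\beta$ in the second. $\square$

## C Proof of Theorem 3

Here $\Sigma(v)=|v|^2I+vv^\top$, so $(|Y_i|)_{i\le t}$ has the law of $(\rho_1\cdots\rho_i)_{i\le t}$.

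Let $i\in\{1,2\}$, and let $H_i^*$ be the version of $H_i$ formed from resampled rows. The bootstrap distances at step $i$ are $|(H_i^{-1}-H_i^{*-1})Te_{i-1}|$. The even empirical moments, up to order 8, of the rows of $\sqrt m\,S_iU$ converge in probability to the Gaussian ones. This follows from the law of large numbers, together with Lemma 7 for the SRHT.

By Lyapunov's central limit theorem, the conditional law of $\sqrt m(H_i^*-H_i)$ converges weakly, in probability, to that of a symmetric Gaussian matrix $\Xi$ with $\Xi v\sim\mathcal N(0,\Sigma(v))$. Since $H_i$ and $H_i^*$ tend to $I$, the same holds for $\sqrt m(H_i^{-1}-H_i^{*-1})$.

For every unit $v$, the variable $|\Xi v|$ has the law of $\rho_1$, which has a positive density on $(0,\infty)$. By compactness of the sphere, the conditional quantiles converge uniformly in $v$. As $B\to\infty$, we conclude that $\sqrt m\,\hat\varepsilon_i/|Te_{i-1}|\to q$ in probability. Consequently, the event $\|e_t\|_\circ\le\hat\varepsilon_{{\rm extrap},t}$ can be written as
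$$\log|X_t|\le\log q+(t-1)\log|X_1|+t\cdot o_{\mathbb P}(1).\tag{11}$$

If $t$ is fixed, Proposition 4 shows that $(|X_1|,|X_t|)$ converges in law to $(\rho_1,\rho_1\cdots\rho_t)$. This gives the first limit in (a).

As $d\to\infty$, the variables $\sqrt{2d}\,(\log\rho_i-\frac12\log d)$ converge in law to independent standard normal variables $G_i$. The same transformation sends $q$ to a number tending to $\Phi^{-1}(1-\alpha)$. Hence
$$p_{t,d}\to\mathbb P\big(G_2+\dots+G_t-(t-2)G_1\le\Phi^{-1}(1-\alpha)\big).$$
The variable inside has variance $(t-1)+(t-2)^2=t^2-3t+3$, which completes (a).

If $t\to\infty$, Proposition 4 and the law of large numbers give $t^{-1}\log|X_t|\to\mathbb E\log\rho_1$ in probability. Dividing (11) by $t$ proves (b). $\square$
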